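\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Assumption}{Assumption}[section]
\newtheorem{Remark}{Remark}[section]

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\d{\mathrm{d}}
\def\Pc{\mathcal{P}}
\def\Hc{\mathcal{H}}
\def\Wc{\mathcal{W}}
\def\Xc{\mathcal{X}}
\def\trans{^{\scriptscriptstyle\intercal}}
\def\ep{\hbox{ }\hfill$\Box$}
\newcommand{\pair}[2]{\langle #1,#2\rangle}
\newcommand{\step}[1]{\medskip\noindent\emph{#1}}

\title{An adjoint proof of the policy gradient theorem\\
for mean-field control in continuous time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the policy gradient representation of Frikha, Germain,
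Lauri\`ere, Pham and Song for mean-field control with randomised policies and entropy
regularisation. We solve one linear adjoint equation on Euclidean space by iteration.
The ordinary It\^o formula then gives a joint expansion of the value function in the
policy parameter and the initial law, which contains both the gradient formula and the
regularity needed to state it. The proof uses no derivative of the McKean-Vlasov flow
in the law or the parameter, and no It\^o formula or PDE on the Wasserstein space.
\end{abstract}

\section{Introduction}

In {\it mean-field control}, a planner chooses one policy for a large population of
interacting agents, see \cite{CD}. A change of policy alters the cost of an agent
through her own actions and also through the law of the population. {\it Policy
gradient} methods need a formula that accounts for both effects. Extending the work of
Jia and Zhou \cite{JZ} on a single diffusion, Frikha, Germain, Lauri\`ere, Pham and
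Song obtained such a formula in \cite[Theorem 3.1]{FGLPS}.

Their proof has three layers. The value function is first shown to be smooth in the
law, by means of the derivatives of the McKean-Vlasov flow constructed in
\cite{BLPR,CCD,CM}. The It\^o formula for flows of measures then gives a PDE on the
Wasserstein space. Finally, this PDE is differentiated in the parameter, which calls
for mixed derivatives of the flow up to order three.

Recent work shortens the third layer. Cheng, Guo, Pham and Zhang \cite{CGPZ} replace it
by a {\it performance difference} identity, in the spirit of \cite{KL,ZTY}. This is the
simplest argument we know. It relies on the PDE, and it takes the smoothness of the
value function on the Wasserstein space as a hypothesis
\cite[Assumption 2.2]{CGPZ}. Bayraktar, Hernandez, Yan and Zhu \cite{BHYZ} also avoid
differentiating the PDE, in infinite horizon, after proving from estimates on the flow
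derivatives that the value function is a classical solution. To start from assumptions
on the coefficients, both arguments need the first two layers.

The proof below dispenses with these two layers as well. We write the performance
difference identity for the ordinary diffusion obtained by freezing the population
flow. This leaves a first-order error caused by the displacement of the population, and
we cancel it with the solution of a linear Volterra equation. Since the parameter and
the initial law can be perturbed together, the same computation gives the policy
gradient and constructs the derivative of the value function in the law. Beyond It\^o
calculus, we use only the Lipschitz theory of McKean-Vlasov equations and the
differentiability of an ordinary SDE in its starting point.

The method is that of the adjoint state, which is classical in the control of
Fokker-Planck equations \cite{BFY,LP}. Linear dual equations have also been used to
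differentiate with respect to an initial measure \cite{K,CDLL,Tse}. Our contribution is
to obtain the whole theorem from one such identity, for degenerate and law-dependent
volatility, unbounded data, and every initial law with a second moment.

Section \ref{sec:model} describes the model. Section \ref{sec:PG} states the theorem,
which is proved in Appendix \ref{sec:proof}. The proof in \cite{FGLPS} uses that the
score of the policy has mean zero, without listing this as a hypothesis. We list it,
and Appendix \ref{sec:example} shows that the formula can fail without it.

\medskip
\noindent{\bf Notations.} We write $M:N={\rm Tr}(M\trans N)$,
$\pair{\varphi}{\mu}=\int\varphi\,\d\mu$, and $\|\cdot\|_2$ for the norm of $L^2(\P)$.
The space $\Pc_2$ of laws on $\R^d$ with $M_2(\mu)=\pair{|\cdot|^2}{\mu}^{1/2}<\infty$
carries the Wasserstein distance $\Wc_2$. The L-derivative of $U:\Pc_2\to\R$ is defined by
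\[
U(\P_{\xi'})-U(\P_\xi)=\E\big[\partial_\mu U(\P_\xi)(\xi)\cdot(\xi'-\xi)\big]
+o(\|\xi'-\xi\|_2).
\]
We always use the version of $\partial_\mu U(\mu)(v)$ that is continuous in $(\mu,v)$.
There is at most one, because laws with full support are dense. Initial conditions are
measurable for an atomless $\sigma$-algebra independent of the Brownian motions.

\section{Exploratory dynamics and value function}\label{sec:model}

We are given a horizon $T$, an action space $A$, a drift $b(x,\mu,a)$, a volatility
$\sigma(x,\mu,a)$, costs $f(x,\mu,a)$ and $g(x,\mu)$, a discount rate $\beta\ge0$ and a
temperature $\lambda\ge0$. For $\theta$ in an open set $\Theta\subset\R^D$, let
$\pi_\theta(\d a|t,x,\mu)=p_\theta(t,x,\mu,a)\nu(\d a)$ be a randomised policy. All
these functions are measurable. The averaged coefficients are
\[
(b_\theta,\Sigma_\theta,\ell_\theta)(t,x,\mu)
=\int_A\big(b,\ \sigma\sigma\trans,\ f+\lambda\log p_\theta\big)\,\pi_\theta(\d a|t,x,\mu),
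\qquad \sigma_\theta=\Sigma_\theta^{1/2}.
\]

\begin{Assumption}\label{hyp}
For each $t$, every $h\in\{b_\theta,\sigma_\theta,\ell_\theta,g\}$ has derivatives
$\nabla_\theta h$, $D_xh$, $D_x^2h$, $\partial_\mu h$, $\partial_v\partial_\mu h$ that
are continuous in $(\theta,x,\mu,v)$. For $\theta$ in a compact set, and uniformly in $t$:
\begin{enumerate}
\item[(i)] $|b_\theta|+|\sigma_\theta|+|\nabla_\theta b_\theta|\le C(1+|x|+M_2(\mu))$,
and the other listed derivatives of $b_\theta$ and $\sigma_\theta$ are bounded;
\item[(ii)] for $h\in\{\ell_\theta,g\}$ and $M_2(\mu)$ bounded,
\[
|h|+|\nabla_\theta h|\le C(1+|x|^2),\quad
|D_xh|+|\partial_\mu h|\le C(1+|x|+|v|),\quad
|D_x^2h|+|\partial_v\partial_\mu h|\le C.
\]
\end{enumerate}
\end{Assumption}

\begin{Remark}
This follows from Assumptions 2.1 and 3.1 of \cite{FGLPS}, under which the theorem is
proved there. We drop the mixed derivatives involving $\theta$ or $x$, the second
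derivatives in $\mu$, and the local Lipschitz continuity of the derivatives.
\end{Remark}

Given $(t,x,\mu)$, $\xi\sim\mu$ and a $d$-dimensional Brownian motion $\bar W$, the
population $X$ and the representative agent $Y$ solve
\begin{equation}\label{SDE}
\begin{aligned}
\d X_s&=b_\theta(s,X_s,m_s)\,\d s+\sigma_\theta(s,X_s,m_s)\,\d\bar W_s,
 &X_t&=\xi,\qquad m_s=\P_{X_s},\\
\d Y_s&=b_\theta(s,Y_s,m_s)\,\d s+\sigma_\theta(s,Y_s,m_s)\,\d\bar W_s, &Y_t&=x.
\end{aligned}
\end{equation}
The value function of $\pi_\theta$ is
\begin{equation}\label{defV}
V_\theta(t,x,\mu)=\E\Big[\int_t^Te^{-\beta(s-t)}\ell_\theta(s,Y_s,m_s)\,\d s
+e^{-\beta(T-t)}g(Y_T,m_T)\Big].
\end{equation}

A learner observes sampled actions rather than averaged coefficients. We write
$\alpha\sim\pi_\theta$ when we are given It\^o processes
\begin{equation}\label{sampled}
\begin{aligned}
\d\tilde X_s&=b(\tilde X_s,\tilde m_s,\tilde\alpha_s)\,\d s
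 +\sigma(\tilde X_s,\tilde m_s,\tilde\alpha_s)\,\d W_s,
 &\tilde X_t&=\xi,\qquad\tilde m_s=\P_{\tilde X_s},\\
\d\tilde Y_s&=b(\tilde Y_s,\tilde m_s,\alpha_s)\,\d s
 +\sigma(\tilde Y_s,\tilde m_s,\alpha_s)\,\d W_s, &\tilde Y_t&=x,
\end{aligned}
\end{equation}
such that, for a.e.\ $s$, the law of $\alpha_s$ given $\tilde Y_s$ is
$\pi_\theta(\cdot|s,\tilde Y_s,\tilde m_s)$, and likewise for $\tilde\alpha_s$ given
$\tilde X_s$. Solutions are taken in the usual class, where the squared supremum of the
state and $\int_t^T(|b|+|\sigma|^2)\,\d s$ are integrable. In
$\E_{\alpha\sim\pi_\theta}$, a $\d s$-integrand is averaged over the action first, given
the state. For absolutely integrable integrands this is the ordinary expectation.

\begin{Remark}
In \cite{FGLPS} the system \eqref{sampled} is set on a Fubini extension; see \cite{BT}
for the difficulties raised by sampling in continuous time. We use only the properties
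just listed, whatever the construction. They imply that $\tilde m=m$ and that
$\tilde Y_s$ has the law of $Y_s$ (Section \ref{sec:score}, Step 1). Hence \eqref{defV}
is also the cost of the sampled system, which is how \cite{FGLPS} defines the value
function.
\end{Remark}

\section{Policy gradient theorem}\label{sec:PG}

Write $\nabla_\theta\Sigma_\theta:M$ for the vector
$(\partial_{\theta_i}\Sigma_\theta:M)_{i\le D}$. The population enters the gradient
through the operator
\[
\Hc_\theta[U](t,x,\mu)=\int\Big[\nabla_\theta b_\theta(t,v,\mu)\trans\partial_\mu U(t,x,\mu)(v)
+\tfrac12\nabla_\theta\Sigma_\theta(t,v,\mu):\partial_v\partial_\mu U(t,x,\mu)(v)\Big]\mu(\d v).
\]

\begin{Assumption}\label{hypp}
The density $p_\theta(t,x,\mu,a)$ is differentiable in $\theta$. For some $C,q\ge0$,
every $(t,x,\mu)$ and every compact $\mathcal K\subset\Theta$,
\begin{gather}
\int_A\sup_{\theta\in\mathcal K}\Big\{|\nabla_\theta p_\theta|
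 \big(|b|+|\sigma\sigma\trans|+|f|+|\log p_\theta|\big)\Big\}\,\nu(\d a)<\infty,\label{p1}\\
\int_A|\nabla_\theta\log p_\theta|^2|\sigma|^2p_\theta\,\nu(\d a)
 \le C(1+|x|^q+M_2(\mu)^q),\label{p2}\\
\int_A\nabla_\theta p_\theta\,\nu(\d a)=0.\label{p3}
\end{gather}
\end{Assumption}
Since $p_\theta\ge0$, the gradient $\nabla_\theta p_\theta$ vanishes wherever $p_\theta$
does. The score $\nabla_\theta\log p_\theta$ and the products above are set to zero there.

\begin{Theorem}\label{main}
Let Assumption \ref{hyp} hold, and let
$(\theta,t,x,\mu)\in\Theta\times[0,T]\times\R^d\times\Pc_2$.
\begin{enumerate}
\item[(i)] The function $V_\theta$ is $C^2$ in $x$. The derivatives
$\partial_\mu V_\theta$ and $\partial_v\partial_\mu V_\theta$ exist and are continuous in
$(x,\mu,v)$. The gradient $G_\theta=\nabla_\theta V_\theta$ exists, and
\begin{equation}\label{G1}
\begin{aligned}
G_\theta(t,x,\mu)=\E\int_t^Te^{-\beta(s-t)}\Big(&\nabla_\theta\ell_\theta
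+\nabla_\theta b_\theta\trans D_xV_\theta\\
&+\tfrac12\nabla_\theta\Sigma_\theta:D_x^2V_\theta+\Hc_\theta[V_\theta]\Big)(s,Y_s,m_s)\,\d s.
\end{aligned}
\end{equation}
\item[(ii)] If Assumption \ref{hypp} also holds, then for any $\alpha\sim\pi_\theta$,
\begin{equation}\label{G2}
\begin{aligned}
G_\theta(t,x,\mu)=\E_{\alpha\sim\pi_\theta}\Big[&\int_t^Te^{-\beta(s-t)}
\nabla_\theta\log p_\theta(s,\tilde Y_s,\tilde m_s,\alpha_s)
\Big\{\d V_\theta(s,\tilde Y_s,\tilde m_s)\\
&\qquad+\big(f+\lambda\log p_\theta-\beta V_\theta\big)(s,\tilde Y_s,\tilde m_s,\alpha_s)\,\d s\Big\}\\
&+\int_t^Te^{-\beta(s-t)}\Hc_\theta[V_\theta](s,\tilde Y_s,\tilde m_s)\,\d s\Big].
\end{aligned}
\end{equation}
\end{enumerate}
\end{Theorem}

\begin{Remark}[On the hypotheses]
Formula \eqref{G2} is the conclusion of \cite[Theorem 3.1]{FGLPS}, and
\eqref{p1}--\eqref{p2} are the two integrability conditions stated there. Identity
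\eqref{p3} is used in Step 1 of the proof given there. It follows from \eqref{p1} by
dominated convergence when $\inf_a(|b|+|\sigma\sigma\trans|+|f|)>0$, but in general it
cannot be omitted (Appendix \ref{sec:example}).
\end{Remark}

\noindent{\bf Proof.} The two parts are proved in Sections \ref{sec:adjoint} and
\ref{sec:score}. \ep

\appendix

\section{Proof of the gradient representations}\label{sec:proof}

\subsection{Two elementary lemmas}

Constants $C$ are uniform in time, for $\theta$ in a compact ball and for laws with
bounded second moments. We use two textbook facts, valid under Assumption \ref{hyp}(i).

\begin{enumerate}
\item[(F1)] The system \eqref{SDE} has a unique solution, with square-integrable
supremum, and $(m_r)_{r\ge s}$ is the flow of laws started from $(s,m_s)$
\cite[Section 4.2]{CD}. If $(X',Y')$ is the solution for $(\theta',\xi')$ and the same
$(t,x)$, Gronwall's lemma gives
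\[
\big\|\sup\nolimits_s(|X'_s-X_s|+|Y'_s-Y_s|)\big\|_2\le C(|\theta'-\theta|+\|\xi'-\xi\|_2).
\]
\item[(F2)] Freeze any continuous flow $m:[t,T]\to\Pc_2$. The second equation of
\eqref{SDE} is then an ordinary SDE. Its solution $Y^{s,y}_r$ started from $y$ at time
$s$ is Markov, and is twice differentiable in $y$ in every $L^n$, $n<\infty$. In $L^n$,
the solution is bounded by $C_n(1+|y|)$, its two derivatives are bounded by $C_n$, and
all three depend continuously on $(s,y,m)$ \cite[Chapter 2, Sections 5--9]{Kr}.
\end{enumerate}

Let $\Xc$ be the Banach space of functions $\varphi\in C^2(\R^d)$ with
\[
\|\varphi\|=|\varphi(0)|+\sup_v\frac{|D\varphi(v)|+|D^2\varphi(v)|}{1+|v|}<\infty.
\]
Integrals of $\Xc$-valued maps are taken pointwise, and they commute with $D$ and $D^2$
when the norm is integrable. Set
\[
P_{s,r}\varphi(y)=\E\varphi(Y_r^{s,y}),\qquad
L_\theta\varphi(s,z,\rho)=b_\theta(s,z,\rho)\cdot D\varphi(z)
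+\tfrac12\Sigma_\theta(s,z,\rho):D^2\varphi(z).
\]
By (F2) and the chain rule, and by $\Sigma_\theta=\sigma_\theta\sigma_\theta\trans$ and
the product rule,
\begin{equation}\label{bounds}
\|P_{s,r}\varphi\|\le C\|\varphi\|,\qquad
|\nabla_\theta L_\theta\varphi|+|\partial_\mu L_\theta\varphi|
+|\partial_v\partial_\mu L_\theta\varphi|\le C\|\varphi\|(1+|z|^2).
\end{equation}

The first lemma is Kolmogorov's backward equation on $\R^d$. We recall its proof because
our coefficients are only measurable in time.

\begin{Lemma}\label{lem:ito}
Let $\varphi\in\Xc$, let $(h_r)$ be a bounded family in $\Xc$ with $h_r(y)$ jointly
measurable, and set $w_s=P_{s,T}\varphi+\int_s^TP_{s,r}h_r\,\d r$. For any It\^o process
$\d Z_s=\hat b_s\,\d s+\hat\sigma_s\,\d W_s$,
\begin{equation}\label{ito}
\d w_s(Z_s)=\Big[\hat b_s\cdot Dw_s+\tfrac12\hat\sigma_s\hat\sigma_s\trans:D^2w_s
-L_\theta w_s(s,\cdot,m_s)-h_s\Big](Z_s)\,\d s+Dw_s(Z_s)\trans\hat\sigma_s\,\d W_s.
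\end{equation}
\end{Lemma}

\noindent{\bf Proof.} By (F2), $w$ is bounded in $\Xc$, and $w,Dw,D^2w$ are continuous
in $(s,y)$. For $s<s'$, the Markov property and It\^o's formula for the fixed function
$w_{s'}$ give
\[
w_s(y)-w_{s'}(y)=\E\int_s^{s'}\big[L_\theta w_{s'}(r,\cdot,m_r)+h_r\big](Y_r^{s,y})\,\d r.
\]
Sum over a partition and let its mesh tend to zero. By dominated convergence, $w_s(y)$
is absolutely continuous in $s$, with derivative $-L_\theta w_s(s,y,m_s)-h_s(y)$. This
derivative is locally bounded and continuous in $y$, so It\^o's formula applies to $w$
by mollification in time. \ep

\medskip
The second lemma is the mean value theorem on $\Pc_2$. For a function $k$ of a law
$\rho$, define
\[
\delta k(\rho)(v)=\int_0^1\partial_\mu k(\rho)(\kappa v)\cdot v\,\d\kappa.
\]
Part (a) is the familiar fact that an L-derivative is a gradient, cf.\
\cite[Section 5.4]{CD}.

\begin{Lemma}\label{lem:taylor}
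Let $k_\theta(z,\rho)$ have derivatives $\nabla_\theta k$ and $\partial_\mu k$ that are
continuous in all variables, with $|\nabla_\theta k|\le C(1+|z|^2)$ and
$|\partial_\mu k|\le C(1+|z|^2+|v|)$.
\begin{enumerate}
\item[(a)] We have $D_v\delta k=\partial_\mu k$.
\item[(b)] Let $\theta'\to\theta$ and $(Z',X')\to(Z,X)$ in $L^2$. With $\rho=\P_X$,
$\rho'=\P_{X'}$ and $\varepsilon=|\theta'-\theta|+\|X'-X\|_2$,
\[
\E\big[k_{\theta'}(Z',\rho')-k_\theta(Z',\rho)\big]-\pair{\E\,\delta k_\theta(Z,\rho)}{\rho'-\rho}
=(\theta'-\theta)\cdot\E\nabla_\theta k_\theta(Z,\rho)+o(\varepsilon).
\]
The error is at most $\varepsilon$ times a constant that depends only on $C$ and on the
second moments.
\end{enumerate}
\end{Lemma}

\noindent{\bf Proof.} (a) Omit $(\theta,z)$, and let
$\rho_{\kappa,v}=(1-\kappa)\rho+\kappa\delta_v$, where $\delta_v$ is the Dirac mass.
This is the law of a variable that equals $v$ on an event of probability $\kappa$. Hence
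$v\mapsto[k(\rho_{\kappa,v})-k(\rho_{\kappa,0})]/\kappa$ vanishes at $0$ and has
gradient $\partial_\mu k(\rho_{\kappa,v})(v)$. As $\kappa\downarrow0$, these gradients
converge locally uniformly to $\partial_\mu k(\rho)$, so the functions converge to
$\delta k(\rho)$ locally in $C^1$.

(b) Let $(\hat X,\hat X')$ be a copy of $(X,X')$ on another probability space. Put
$\theta^\kappa=\theta+\kappa(\theta'-\theta)$ and
$\hat X^\kappa=\hat X+\kappa(\hat X'-\hat X)$, and let $\rho^\kappa$ be the law of
$\hat X^\kappa$. The fundamental theorem of calculus and (a) give
\begin{align*}
k_{\theta'}(Z',\rho')-k_\theta(Z',\rho)&=\int_0^1\Big\{(\theta'-\theta)\cdot
\nabla_\theta k_{\theta^\kappa}(Z',\rho')
+\hat\E\big[\partial_\mu k_\theta(Z',\rho^\kappa)(\hat X^\kappa)\cdot(\hat X'-\hat X)\big]\Big\}\d\kappa,\\
\pair{\delta k_\theta(Z,\rho)}{\rho'-\rho}&=\int_0^1
\hat\E\big[\partial_\mu k_\theta(Z,\rho)(\hat X^\kappa)\cdot(\hat X'-\hat X)\big]\d\kappa.
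\end{align*}
By the Cauchy-Schwarz inequality, the error is at most $\varepsilon$ times
\[
\int_0^1\E\Big[\big|\nabla_\theta k_{\theta^\kappa}(Z',\rho')-\nabla_\theta k_\theta(Z,\rho)\big|
+\big\|\big(\partial_\mu k_\theta(Z',\rho^\kappa)-\partial_\mu k_\theta(Z,\rho)\big)(\hat X^\kappa)
\big\|_{L^2(\hat\P)}\Big]\d\kappa.
\]
The growth conditions bound this quantity. It tends to zero by dominated convergence,
since every sequence converging in $L^2$ has a subsequence that converges almost surely
and is dominated in $L^2$. \ep

\subsection{Proof of Theorem \ref{main}(i)}\label{sec:adjoint}

Replacing $(\ell_\theta,g,V_\theta)$ by
$(e^{-\beta t}\ell_\theta,e^{-\beta T}g,e^{-\beta t}V_\theta)$, we may take $\beta=0$.
Fix $(\theta,t,x,\mu)$ and freeze the flow $m$ of \eqref{SDE}. By (F1),
\begin{equation}\label{defu}
u_s:=V_\theta(s,\cdot,m_s)=P_{s,T}\,g(\cdot,m_T)+\int_s^TP_{s,r}\,\ell_\theta(r,\cdot,m_r)\,\d r.
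\end{equation}
Thus $u$ is bounded in $\Xc$, and $V_\theta$ is $C^2$ in $x$.

\step{Step 1: The adjoint equation.} For $y\in\R^d$ and $\varphi\in\Xc$, consider the
functions of $v$
\[
c_r(y)=\delta(\ell_\theta+L_\theta u_r)(r,y,m_r),\qquad
B_r\varphi=\int\delta(L_\theta\varphi)(r,z,m_r)\,m_r(\d z).
\]
By Lemma \ref{lem:taylor}(a), Assumption \ref{hyp}(ii) and \eqref{bounds}, we have
$\|c_r(y)\|+\|\delta g(y,m_T)\|\le C(1+|y|^2)$ and $\|B_r\varphi\|\le C\|\varphi\|$.
We look for $\Psi_s(y)\in\Xc$ such that
\begin{equation}\label{adjoint}
\Psi_s(y)=\E\Big[P_{s,T}\,\delta g(Y_T^{s,y},m_T)
+\int_s^TP_{s,r}\big\{c_r(Y_r^{s,y})+B_r\Psi_r(Y_r^{s,y})\big\}\,\d r\Big],
\end{equation}
where $P$ and $B$ act on the variable $v$. This equation has the form
$\Psi=\Psi^0+K\Psi$, where $K\Psi$ is the term containing $B$. By induction,
\[
\|(K^n\Psi^0)_s(y)\|\le C^{n+1}\frac{(T-s)^n}{n!}(1+|y|^2).
\]
So $\Psi=\sum_nK^n\Psi^0$ is a solution, and $\|\Psi_s(y)\|\le C(1+|y|^2)$.

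By induction again, each term of the series and its first two $v$-derivatives are
continuous in $(s,y,v,\mu)$. Indeed, at each time $r$ the integrands are continuous.
They have polynomial growth in the frozen flows and their derivatives, to which (F2)
applies, and quadratic growth in the variable integrated against $m_r$, which is
$\Wc_2$-continuous in $\mu$ by (F1). The series converges locally uniformly, so $\Psi$
has the same continuity.

Now put $\psi_s=\E\Psi_s(Y_s)$. Keeping $u$ and $\psi$ fixed, define for any parameter
$\theta'$
\[
k_{\theta'}(s,y,z,\rho)=(\ell_{\theta'}+L_{\theta'}u_s)(s,y,\rho)+L_{\theta'}\psi_s(s,z,\rho).
\]
By the Markov property and Fubini's theorem, \eqref{adjoint} gives
\begin{equation}\label{psi}
\psi_s=P_{s,T}\psi_T+\int_s^TP_{s,r}\eta_r\,\d r,\qquad
\psi_T=\E\,\delta g(Y_T,m_T),\qquad \eta_r=\E\,\delta k_\theta(r,Y_r,X_r,m_r).
\end{equation}

\step{Step 2: The expansion.} Let $(X',Y',m')$ solve \eqref{SDE} with parameter
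$\theta'$ and initial data $\xi'\sim\mu'$ and $x$. Put
$\varepsilon=|\theta'-\theta|+\|\xi'-\xi\|_2$. Apply Lemma \ref{lem:ito} to $u$ along
$Y'$, and to $\psi$ along $X'$ and along $X$. In each case the $\d s$-term of
\eqref{ito} consists of the source and an increment of $L$ in $(\theta,\rho)$, so it has
quadratic growth by \eqref{bounds}. The stochastic integrands also have quadratic
growth, so their integrals are martingales by (F1) and the Burkholder-Davis-Gundy
inequality in $L^1$. Taking expectations,
\begin{align*}
V_{\theta'}(t,x,\mu')-V_\theta(t,x,\mu)&=\E\big[g(Y'_T,m'_T)-g(Y'_T,m_T)\big]\\
&\quad+\int_t^T\E\big[(\ell_{\theta'}+L_{\theta'}u_s)(s,Y'_s,m'_s)
-(\ell_\theta+L_\theta u_s)(s,Y'_s,m_s)\big]\d s,\\
-\pair{\psi_t}{\mu'-\mu}&=-\pair{\psi_T}{m'_T-m_T}-\int_t^T\pair{\eta_s}{m'_s-m_s}\,\d s\\
&\quad+\int_t^T\E\big[L_{\theta'}\psi_s(s,X'_s,m'_s)-L_\theta\psi_s(s,X'_s,m_s)\big]\d s.
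\end{align*}
The sum of the two right-hand sides is
\begin{align*}
&\Big\{\E\big[g(Y'_T,m'_T)-g(Y'_T,m_T)\big]-\pair{\psi_T}{m'_T-m_T}\Big\}\\
&\qquad+\int_t^T\Big\{\E\big[k_{\theta'}(s,Y'_s,X'_s,m'_s)-k_\theta(s,Y'_s,X'_s,m_s)\big]
-\pair{\eta_s}{m'_s-m_s}\Big\}\,\d s.
\end{align*}
By \eqref{psi}, each brace is the left-hand side of Lemma \ref{lem:taylor}(b), whose
growth conditions hold by Assumption \ref{hyp}(ii) and \eqref{bounds}. Using (F1) and
dominated convergence in $s$, we obtain
\begin{equation}\label{expansion}
V_{\theta'}(t,x,\mu')-V_\theta(t,x,\mu)=\pair{\psi_t}{\mu'-\mu}
+(\theta'-\theta)\cdot\E\int_t^T\nabla_\theta k_\theta(s,Y_s,X_s,m_s)\,\d s+o(\varepsilon).
\end{equation}

\step{Step 3: Reading off the derivatives.} Take $\theta'=\theta$ in \eqref{expansion}.
Since $D\psi_t$ is continuous with linear growth,
$\pair{\psi_t}{\mu'-\mu}=\E[D\psi_t(\xi)\cdot(\xi'-\xi)]+o(\varepsilon)$. So $V_\theta$
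is L-differentiable, with $\partial_\mu V_\theta(t,x,\mu)=D_v\Psi_t(x)$, and Step 1
gives the stated regularity. The series for $\Psi_s$ involves only $(m_r)_{r\ge s}$,
which is the flow started from $(s,m_s)$. The same conclusion at the initial point
$(s,y,m_s)$ therefore reads $\partial_\mu V_\theta(s,y,m_s)=D_v\Psi_s(y)$. Hence
\[
D\psi_s(v)=\E\,\partial_\mu V_\theta(s,Y_s,m_s)(v),\qquad
D^2\psi_s(v)=\E\,\partial_v\partial_\mu V_\theta(s,Y_s,m_s)(v),
\]
and Fubini's theorem gives
$\E\,\nabla_\theta L_\theta\psi_s(s,X_s,m_s)=\E\,\Hc_\theta[V_\theta](s,Y_s,m_s)$.
Taking $\xi'=\xi$ in \eqref{expansion} now shows that $G_\theta$ exists and is given by
\eqref{G1}. \ep

\subsection{Proof of Theorem \ref{main}(ii)}\label{sec:score}

\step{Step 1: Marginals of the sampled system.} Freeze the flow $\tilde m$. For
$\varphi\in C_c^\infty(\R^d)$ and $r\in[t,T]$, the function $w_s=P_{s,r}\varphi$ has
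bounded first and second derivatives. Apply Lemma \ref{lem:ito} on $[t,r]$ along
$\tilde X$. The $\d s$-term has zero mean given $\tilde X_s$, so
$\E\varphi(\tilde X_r)=\pair{P_{t,r}\varphi}{\mu}$. The frozen diffusion started from
$\xi$ thus has marginals $\tilde m$. It solves the first equation of \eqref{SDE}, and
$\tilde m=m$ by uniqueness. The same computation along $\tilde Y$ shows that
$\tilde Y_r$ has the law of $Y_r$.

\step{Step 2: Differentiating the action average.} Fix $(s,y)$ and the function
$u_s=V_\theta(s,\cdot,m_s)$. With all coefficients evaluated at $(s,y,m_s)$, set
\[
Q_{\theta'}(a)=b\cdot Du_s+\tfrac12\sigma\sigma\trans:D^2u_s+f+\lambda\log p_{\theta'},\qquad
\bar Q_{\theta'}=\int_AQ_{\theta'}\,p_{\theta'}\,\d\nu=\ell_{\theta'}+L_{\theta'}u_s.
\]
We claim that
\begin{equation}\label{score}
\nabla_\theta\bar Q_\theta=\int_AQ_\theta\nabla_\theta p_\theta\,\d\nu
=\int_A(Q_\theta-\bar Q_\theta)\,\nabla_\theta\log p_\theta\;p_\theta\,\d\nu.
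\end{equation}
The second equality follows from \eqref{p3}. For the first, write
$\bar Q_{\theta'}-\lambda=\int_AF_{\theta'}\,\d\nu$, where
$F_{\theta'}=(Q_{\theta'}-\lambda)p_{\theta'}$. The function $F_{\theta'}(a)$ is
continuous in $\theta'$, vanishes where $p_{\theta'}(a)=0$, and has gradient
$Q_{\theta'}\nabla_\theta p_{\theta'}$ elsewhere. By \eqref{p1}, it is Lipschitz on a
ball around $\theta$, with a $\nu$-integrable constant. If $p_\theta(a)=0$, then
$p_{\theta'}(a)=o(|\theta'-\theta|)$ and $\log p_{\theta'}(a)\le0$ near $\theta$, so
$F_{\theta'}(a)\le o(|\theta'-\theta|)$. The reverse Fatou lemma therefore gives
$e\cdot\nabla_\theta\bar Q_\theta\le e\cdot\int_AQ_\theta\nabla_\theta p_\theta\,\d\nu$
for every $e\in\R^D$. Replacing $e$ by $-e$ proves \eqref{score}.

\step{Step 3: Conclusion.} By \eqref{defu}, Lemma \ref{lem:ito} applies to
$e^{-\beta s}u_s$. Along $\tilde Y$ it gives
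\[
\d u_s(\tilde Y_s)+(f+\lambda\log p_\theta-\beta u_s)\,\d s
=\big(Q_\theta(\alpha_s)-\bar Q_\theta\big)\,\d s+Du_s\trans\sigma\,\d W_s,
\]
with coefficients evaluated at $(s,\tilde Y_s,m_s,\alpha_s)$. Multiply by
$e^{-\beta(s-t)}\nabla_\theta\log p_\theta$ and integrate over $[t,T]$. The stochastic
integral is a square-integrable martingale, by \eqref{p2}, the linear growth of $Du_s$
and the moment bounds on $Y_s$. By \eqref{score} and Step 1, the $\d s$-integral has
expectation
\[
\E\int_t^Te^{-\beta(s-t)}\Big(\nabla_\theta\ell_\theta+\nabla_\theta b_\theta\trans D_xV_\theta
+\tfrac12\nabla_\theta\Sigma_\theta:D_x^2V_\theta\Big)(s,Y_s,m_s)\,\d s.
\]
The terms containing $\Hc_\theta$ in \eqref{G1} and \eqref{G2} agree by Step 1. Hence
\eqref{G2} follows from \eqref{G1}. \ep

\section{A policy whose score is not centred}\label{sec:example}

This example is not used in the proof. It shows that \eqref{G2} can fail if \eqref{p3}
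is omitted. Let $A=(0,\frac12)\cup\{1,2,3\}$, and let $\nu$ be Lebesgue measure on the
interval plus unit masses at the three points. Take $b=\sigma=g=0$, $\beta=\lambda=0$
and $f=1_{\{a=1\}}$. Let $\chi$ be smooth, supported in $[1,2]$, with integral one. For
small $\theta\in\R$, set
\[
p_\theta(a)=1+\frac{\theta}{\sqrt{|\theta|}}\,\chi\Big(\frac a{\sqrt{|\theta|}}\Big)
\quad(0<a<\tfrac12),\qquad
\big(p_\theta(1),p_\theta(2),p_\theta(3)\big)
=\big(\tfrac14-\theta,\ \gamma(\theta),\ \tfrac14-\gamma(\theta)\big),
\]
with $p_0=1$ on the interval. For fixed $a\in(0,\frac12)$, the function
$\theta\mapsto p_\theta(a)$ is smooth and equals $1$ near $\theta=0$. Moreover
$|\partial_\theta p_\theta\log p_\theta|$ is bounded on the interval, so
$\int_0^{1/2}p_\theta\log p_\theta\,\d a
=\int_0^{1/2}(p_\theta\log p_\theta-p_\theta)\,\d a+\frac12+\theta$ is $C^1$ in
$\theta$. By the inverse function theorem, there is a $C^1$ function $\gamma$ with
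$\gamma(0)=\frac1{16}$ for which the entropy of $\pi_\theta$ is constant.

The averaged coefficients and the entropy are then affine in $\theta$ and independent of
$(t,x,\mu)$. So Assumptions 2.1 and 3.1 of \cite{FGLPS} hold, as do \eqref{p1} and
\eqref{p2}. Here $V_\theta=(T-t)(\frac14-\theta)$, and $G_0=-(T-t)$. However,
$\int_A\partial_\theta p_0\,\d\nu=-1$, and at $\theta=0$ the right-hand side of
\eqref{G2} equals
\[
(T-t)\int_A\big(f-\tfrac14\big)\,\partial_\theta p_0\,\d\nu=-\tfrac34(T-t).
\]

\begin{thebibliography}{99}
\small

\bibitem{BHYZ} E.~Bayraktar, M.~Hernandez, Q.~Yan and Y.~Zhu.
Policy gradient for continuous-time mean-field control. arXiv:2605.20718, 2026.

\bibitem{BT} C.~Bender and N.~T.~Thuan.
A random measure approach to reinforcement learning in continuous time.
arXiv:2409.17200, 2024.

\bibitem{BFY} A.~Bensoussan, J.~Frehse and P.~Yam.
{\it Mean Field Games and Mean Field Type Control Theory}. Springer, 2013.

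\bibitem{BLPR} R.~Buckdahn, J.~Li, S.~Peng and C.~Rainer.
Mean-field stochastic differential equations and associated PDEs.
{\it Ann. Probab.}, 45:824--878, 2017.

\bibitem{CDLL} P.~Cardaliaguet, F.~Delarue, J.-M.~Lasry and P.-L.~Lions.
{\it The Master Equation and the Convergence Problem in Mean Field Games}.
Princeton University Press, 2019.

\bibitem{CD} R.~Carmona and F.~Delarue.
{\it Probabilistic Theory of Mean Field Games with Applications I}. Springer, 2018.

\bibitem{CCD} J.-F.~Chassagneux, D.~Crisan and F.~Delarue.
A probabilistic approach to classical solutions of the master equation for large
population equilibria. {\it Mem. Amer. Math. Soc.}, 280, 2022.

\bibitem{CGPZ} Z.~Cheng, X.~Guo, H.~Pham and Y.~Zhang.
Actor-critic learning for extended mean field control with deterministic policies.
arXiv:2607.11005, 2026.

\bibitem{CM} D.~Crisan and E.~McMurray.
Smoothing properties of McKean-Vlasov SDEs.
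{\it Probab. Theory Related Fields}, 171:97--148, 2018.

\bibitem{FGLPS} N.~Frikha, M.~Germain, M.~Lauri\`ere, H.~Pham and X.~Song.
Actor-critic learning for mean-field control in continuous time.
{\it J. Mach. Learn. Res.}, 26(127):1--42, 2025.
Statements, numbering and our comments refer to arXiv:2303.06993 (March 2023).

\bibitem{JZ} Y.~Jia and X.~Y.~Zhou.
Policy gradient and actor-critic learning in continuous time and space: theory and
algorithms. {\it J. Mach. Learn. Res.}, 23, 2022.

\bibitem{KL} S.~Kakade and J.~Langford.
Approximately optimal approximate reinforcement learning. In {\it Proc. ICML}, 2002.

\bibitem{K} V.~N.~Kolokoltsov.
{\it Nonlinear Markov Processes and Kinetic Equations}. Cambridge University Press, 2010.

\bibitem{Kr} N.~V.~Krylov. {\it Controlled Diffusion Processes}. Springer, 1980.

\bibitem{LP} M.~Lauri\`ere and O.~Pironneau.
Dynamic programming for mean-field type control.
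{\it C. R. Math. Acad. Sci. Paris}, 352:707--713, 2014.

\bibitem{Tse} A.~Tse.
Higher order regularity of nonlinear Fokker-Planck PDEs with respect to the measure
component. arXiv:1906.09839, 2019.

\bibitem{ZTY} H.~Zhao, W.~Tang and D.~D.~Yao.
Policy optimization for continuous reinforcement learning. arXiv:2305.18901, 2023.

\end{thebibliography}

\end{document}
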